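\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\renewenvironment{proof}{\par\noindent\emph{Proof.}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\SR}{\mathcal{SROIQ}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RB}{\mathcal{R}}
\newcommand{\PiE}{\Pi_2^{\mathrm{exp}}}
\newcommand{\ptr}[1]{\langle #1\rangle}

\begin{document}

\title{The bounded repair problem of $\SR^\sigma$ is undecidable, but decidable on finite graphs with node creation and without role chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic $\SR^\sigma$ of Brenas, Echahed and Strecker describes the effect of a given sequence of substitutions, each of which adds or deletes one fact. We ask how many substitutions are needed to reach a goal. Given $\SR$ concepts $\Phi$ and $\Psi$, the \emph{bounded repair problem} asks whether there is a number $k$ such that every model of $\Phi$ becomes a model of $\Psi$ after at most $k$ substitutions, which may depend on the model. We prove that this problem is undecidable, already for $\mathcal{ALC}$. It becomes decidable, and complete for the level $\PiE$ of the weak exponential hierarchy, under three conditions: interpretations are finite, the role axioms contain no chains or transitivity, and creating a node is allowed as a further operation. Nominals, inverse roles, counting and the universal role may all be used. Dropping any one of the three conditions restores undecidability, and so does fixing $k\geq 2$ in advance.
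\end{abstract}

\section{Introduction}

Description Logics \cite{handbook} specify classes of labelled graphs. The logic $\SR$ \cite{hks}, which underlies OWL~2, is among the most expressive of them. Brenas, Echahed and Strecker \cite{bes} extended it with explicit substitutions, which add or delete one instance of a concept or of a role, and showed that these can be translated away. Their logic $\SR^\sigma$ serves to verify graph transformations \cite{hoare}: it expresses that a given sequence of substitutions leads from a precondition $\Phi$ to a postcondition $\Psi$.

We study a question that arises before the sequence is written. Is there a $k$ such that, in every model of $\Phi$, \emph{some} sequence of at most $k$ substitutions establishes $\Psi$? If there is none, no loop-free program built from substitutions meets the specification, however it selects the nodes on which it acts. We show that this question is undecidable even for $\mathcal{ALC}$. Our main result is that it becomes decidable over finite interpretations, for all of $\SR$ except role chains and transitivity, once nodes may also be created. We determine its exact complexity in that case, and show that none of the three conditions can be dropped. Although one can then decide whether a bound exists, one cannot compute the least bound.

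The name of the problem comes from Benedikt, Puppis and Riveros \cite{words}, who solved it for regular word languages under edit distance. Bourhis, Puppis, Riveros and Staworko \cite{trees} did so for regular tree languages. To our knowledge, it has not been considered for graphs specified in a Description Logic. Work on instance updates \cite{liu} takes the update as given. The closest work is that of Ahmetaj, Calvanese, Ortiz and \v{S}imkus \cite{acos}, who also use finite interpretations, fresh nodes and a logic without chains. They ask whether a goal can be reached from a given interpretation or from some model of a precondition, and whether one plan succeeds on all models. In our problem the plan varies with the model, and only its length is uniform.

Section~\ref{sec:syntax} recalls the syntax and Sect.~\ref{sec:sem} defines repairs. Section~\ref{sec:dec} proves the decidability result and Sect.~\ref{sec:undec} the undecidability results. Section~\ref{sec:ex} works through an example and Sect.~\ref{sec:concl} concludes. The longer proofs are in the appendix.

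\section{Syntax}\label{sec:syntax}

A signature provides concept names, nominals, individuals and role names, among them the universal role $U$. A role is a role name $R$ or its inverse $R^-$.

\begin{definition}[Concept]
Concepts are given by
\begin{align*}
C ::={}& \bot \mid c \mid o \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \exists R.C \mid \forall R.C\\
 &\mid (\geq n\;S\;C) \mid (<n\;S\;C) \mid \exists S.\mathit{Self},
\end{align*}
where $c$ is a concept name, $o$ a nominal, $R$ a role, and $S$ is $U$ or a simple role in the sense of \cite{hks}. Numbers are written in binary.
\end{definition}

We write $\top$ for $\neg\bot$ and $C\Rightarrow C'$ for $\neg C\sqcup C'$. The fragment $\mathcal{ALC}$ uses only concept names, Boolean connectives, and $\exists$ and $\forall$ over role names other than $U$. The fragment $\mathcal{ALCI}$ adds inverse roles, and $\mathcal{ALCIF}$ further adds the concepts $(<2\;S\;\top)$.

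\begin{definition}[Role box; Specification]
A \textbf{role box} consists of a regular hierarchy of inclusions $R_1\dots R_n\subseteq R$ and of finitely many assertions $\mathit{Ref}$, $\mathit{Irr}$, $\mathit{Sym}$, $\mathit{Asy}$, $\mathit{Tra}$, $\mathit{Dis}$, as in \cite{hks}. It does not mention $U$. It is \textbf{chain-free} if $n=1$ in every inclusion and $\mathit{Tra}$ does not occur. A \textbf{specification} is a pair $(\Phi,\RB)$ of a concept and a role box. It is chain-free if $\RB$ is.
\end{definition}

With a chain-free role box, every role may be used in every constructor.

\begin{definition}[Substitution]
A \textbf{substitution} has the form $[c:=c\pm i]$ or $[R:=R\pm(i,j)]$, where $c$ is a concept name, $R\neq U$ is a role name and $i,j$ are individuals.
\end{definition}

In $\SR^\sigma$, a concept may be followed by a substitution. Such substitutions can be eliminated \cite{bes}, so our specifications contain none. Complexity bounds refer to this form of the input.

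\begin{example}\label{ex:pets}
The following concepts say that Alice owns every animal, and that every animal has a female owner:
\begin{align*}
\Phi_1&=\forall U.(\mathbf{Animal}\Rightarrow\exists\,\textsc{Owner}^-.\texttt{Alice}),\\
\Psi_1&=\forall U.(\mathbf{Animal}\Rightarrow\exists\,\textsc{Owner}^-.\mathbf{Female}).
\end{align*}
\end{example}

\section{Interpretations and repairs}\label{sec:sem}

Interpretations $\I=(\Delta^\I,\cdot^\I)$ are defined as usual. Nominals denote singletons and $U$ denotes $\Delta^\I\times\Delta^\I$. A \textbf{model} of $(\Phi,\RB)$ is a pair $(\I,a)$ with $\I\models\RB$ and $a\in\Phi^\I$.

\begin{definition}[Operation]
An \textbf{operation} on $\I$ is a substitution whose individuals denote freely chosen elements of $\Delta^\I$. It adds or deletes the indicated fact and changes nothing else. When \textbf{creation} is allowed, an operation may instead add a new element, which belongs to no concept name and to no role other than $U$.
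\end{definition}

An element is \textbf{touched} if some operation names or creates it. Thus $k$ operations touch at most $2k$ elements, and they change no fact, apart from $U$, that involves an untouched element. Nominals never move.

\begin{definition}[Bounded repair]
A source $(\Phi,\RB)$ is \textbf{$k$-repairable} into a target $(\Psi,\RB')$ if, for every model $(\I,a)$ of the source, at most $k$ operations turn $\I$ into some $\J$ such that $(\J,a)$ is a model of the target. It is \textbf{boundedly repairable} if this holds for some $k$.
\end{definition}

Intermediate interpretations are unconstrained. There are four variants, since creation may be allowed or not, and $\I$ may range over all interpretations or over finite ones. The semantics of $\SR^\sigma$ is the variant with all interpretations, no creation and $\RB'=\emptyset$. There, $k$-repairability says that $\Phi$ implies one of the concepts $\Psi\sigma_1\dots\sigma_l$ with $l\leq k$, for some values of the fresh individuals in the substitutions $\sigma_i$.

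\begin{example}
In Example~\ref{ex:pets}, with empty role boxes, $\Phi_1$ is $1$-repairable into $\Psi_1$. Arbitrarily many animals may lack a female owner, but adding Alice to $\mathbf{Female}$ serves them all. Conversely, $\Psi_1$ is not boundedly repairable into $\Phi_1$, as every animal that Alice does not own has to be touched.
\end{example}

\section{Decidability of the bounded repair problem}\label{sec:dec}

The class $\PiE$ consists of the languages accepted in time $2^{\mathrm{poly}}$ by alternating Turing machines that start universally and alternate once.

\begin{theorem}\label{th:dec}
For chain-free specifications, over finite interpretations and with creation, bounded repairability is $\PiE$-complete. Hardness holds with empty role boxes. If a bound $k$ exists, then a doubly exponential one does, and doubly exponential bounds can be necessary.
\end{theorem}

The idea is to split a model, by boundedly many changes, into a small base and a remainder that could be attached to the base any number of times. Thanks to creation, a repair can rebuild the base at will. It succeeds if the remainder can still be attached to the new base.

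We fix a source and a target of total size $s$, and restrict the signature to their symbols. \emph{Exponential} means at most $2^{\mathrm{poly}(s)}$, and \emph{doubly exponential} means at most $2^{2^{\mathrm{poly}(s)}}$.

\subsubsection*{Graphs.}
We add a nominal $o_*$ to name the element $a$ of a model. A \textbf{label} is a concept name, a nominal, or $\exists R.\mathit{Self}$ for a role name $R\neq U$. A \textbf{link} $\lambda$ is a set of non-universal roles, and $\lambda^-$ is the set of their inverses. A \textbf{graph} has finitely many nodes, a set of labels on each node, and a link $\lambda(x,y)=\lambda(y,x)^-$ for all nodes $x\neq y$. The pair $\{x,y\}$ is an \textbf{edge} if its link is non-empty.

Formulae are built from $\top$ and labels with Boolean connectives and two kinds of atoms, in which $n\geq1$.
\begin{itemize}
\item A \textbf{local atom} $(\geq n\;P\;C)$, where $P$ is a set of non-empty links, holds at $x$ if at least $n$ nodes $y\neq x$ satisfy $C$ and have $\lambda(x,y)\in P$.
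\item A \textbf{global atom} $(\geq n\;U\;C)$ holds if at least $n$ nodes satisfy $C$.
\end{itemize}
Every concept translates into a formula. If $P_R$ is the set of links containing $R$, then $(\geq n\;R\;C)$ with $n\geq 1$ becomes
\[
(\geq n\;P_R\;C)\sqcup\bigl(\exists R.\mathit{Self}\sqcap C\sqcap(\geq n-1\;P_R\;C)\bigr).
\]
Here restrictions $\geq 0$ are read as $\top$, and $\exists R^-.\mathit{Self}$ as $\exists R.\mathit{Self}$. A chain-free role axiom only forbids certain sets of labels and certain links, so it is a conjunction of negated global atoms.

Let $\varphi$ be the conjunction of $(\geq1\;U\;(o_*\sqcap\Phi))$, of the axioms in $\RB$, and of $(\geq1\;U\;o)\sqcap\neg(\geq2\;U\;o)$ for every nominal $o$. It is a Boolean combination of global atoms, and the graphs satisfying it are the finite models of the source. Define $\psi$ from the target in the same way.

Let $m$ be the number of labels plus the numbers of distinct subformulae of $\varphi$ and of $\psi$. Let $N$ be the largest number in these formulae, and put $D=mN$. Then $m$ is polynomial and $D$ is exponential. What we define or prove for $\varphi$ applies equally to $\psi$.

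\subsubsection*{Types.}
A \textbf{$\varphi$-type} is a set of labels and subformulae of $\varphi$ that respects the Boolean connectives and contains $\varphi$. A typing $t$ assigns a type to each node of a graph.

The typing is \textbf{correct at $x$} if two conditions hold. First, $t(x)$ contains exactly the labels of $x$. Second, it contains a local atom $(\geq n\;P\;C)$ of $\varphi$ iff at least $n$ nodes $y$ have $\lambda(x,y)\in P$ and $C\in t(y)$. The typing is \textbf{globally correct} if each $t(x)$ contains a global atom $(\geq n\;U\;C)$ of $\varphi$ iff at least $n$ nodes $y$ have $C\in t(y)$.

By induction on subformulae, a typing that is correct everywhere and globally correct gives each node the formulae true at it. The graph is then a model of $\varphi$. The types of the nodes of a model always refer to this true typing.

\begin{definition}[Tight edge; Capped type]
A triple $(\tau,\lambda,\tau')$ is \textbf{tight} if some local atom $(\geq n\;P\;C)$ of $\varphi$ is not in $\tau$, while $\lambda\in P$ and $C\in\tau'$. An edge $\{x,y\}$ is \textbf{tight at $x$} if $(t(x),\lambda(x,y),t(y))$ is tight. A type $\tau$ is \textbf{capped} if some global atom $(\geq n\;U\;C)$ of $\varphi$ is not in $\tau$, while $C\in\tau$.
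\end{definition}

These are the edges and nodes that count against an upper bound. In a model, a capped type has fewer than $N$ nodes, and every node with a nominal has a capped type.

\begin{definition}[Base; Retyping]
A \textbf{base} for $\varphi$ is a pair $(B,\beta)$ such that, in some model of $\varphi$, the set $B$ contains all nodes with nominals and $\beta$ gives the types of the nodes of $B$. We say that this model \textbf{realizes} the base. A \textbf{retyping} of $(B,\beta)$ is a map $\kappa$ such that $(B,\kappa)$ is a base for $\psi$, and $\kappa(b)$ contains the same nominals as $\beta(b)$ for all $b\in B$.
\end{definition}

\begin{definition}[Attachment]
An \textbf{attachment} over $B$ is a graph $A$ on $B\uplus G$ with no labels on $B$ and no edges inside $B$. A base $(B,\beta)$ \textbf{induces} the typing of $A$ that extends $\beta$, agrees with $\beta$ on the global atoms, and is correct at all nodes of $G$. The attachment is \textbf{neutral} for $\beta$ if, in this typing, no node of $G$ has a capped type and no edge is tight at a node of $B$.

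A retyping $\kappa$ of $(B,\beta)$ is \textbf{safe} if every attachment neutral for $\beta$ is neutral for $\kappa$.
\end{definition}

The induced typing exists and is unique, by induction on subformulae. The first lemma says that the neutral attachments are the repeatable ones.

\begin{lemma}\label{lem:glue}
Let $M$ be a model of $\varphi$ realizing $(B,\beta)$, and let $A$ be an attachment on $B\uplus G$.
\begin{enumerate}
\item If $A$ is neutral for $\beta$ and $G$ is disjoint from $M$, then $M\cup A$ is a model of $\varphi$ in which the nodes of $M$ keep their types.
\item Suppose that $M\setminus B$ contains $N$ disjoint copies of $G$, whose nodes have exactly the labels and edges prescribed by $A$. Then $A$ is neutral for $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Combine the true typing of $M$ with the induced typing of $A$. The result is correct on $G$ by definition. It is correct on $M$ because no new edge is tight there. It is globally correct because no new node has a capped type.

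(2) On each copy, the true types are the induced ones. A capped type in $G$, or an edge tight at a node of $B$, would therefore give $N$ witnesses to a false atom.
\end{proof}

The next lemma provides the decomposition. It is here that finiteness matters most.

\begin{lemma}\label{lem:detach}
There is a doubly exponential number $L$, computable in exponential time, with the following property. Every model $M$ of $\varphi$ realizes a base $(B,\beta)$ with $|B|\leq L$ for which there is an attachment $A$, on the nodes of $M$, such that
\begin{itemize}
\item $A$ is neutral for $\beta$;
\item $A$ and $M$ have the same labels outside $B$;
\item apart from the pairs inside $B$, their links differ on at most $2DL$ pairs.
\end{itemize}
\end{lemma}

A base is described, up to renaming, by its \textbf{census}, the number $\nu(\tau)$ of its nodes of each type $\tau$. A base with a retyping is described by its \textbf{joint census}, the number of nodes $b$ for each value of $(\beta(b),\kappa(b))$. For $|B|\leq L$, both have exponential size in binary.

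\begin{lemma}\label{lem:real}
Let $\nu\neq0$ map $\varphi$-types to doubly exponential natural numbers. One can decide in nondeterministic exponential time whether some model of $\varphi$ has at least $\nu(\tau)$ nodes of each type $\tau$. If so, there is such a model of doubly exponential size.
\end{lemma}

\begin{lemma}\label{lem:safe}
Given the joint census of a base with at most $L$ nodes and of a retyping of it, one can decide in deterministic exponential time whether the retyping is safe.
\end{lemma}

Lemmata \ref{lem:detach}--\ref{lem:safe} are proved in the appendix. We can now characterize bounded repairability.

\begin{lemma}\label{lem:crit}
Over finite interpretations and with creation, the following are equivalent.
\begin{enumerate}
\item The source is boundedly repairable into the target.
\item Every base for $\varphi$ has a safe retyping.
\item Every base for $\varphi$ with at most $L$ nodes has a safe retyping.
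\end{enumerate}
When they hold, a doubly exponential number of operations suffices.
\end{lemma}

\begin{proof}
(1)$\Rightarrow$(2). Suppose that $k$ operations always suffice and that $(B,\beta)$ has no safe retyping. For each of its finitely many retypings $\kappa$, choose an attachment $A_\kappa$ that is neutral for $\beta$ and not for $\kappa$. To a model realizing $(B,\beta)$, add $N+2k$ copies of every $A_\kappa$, disjoint outside $B$. By Lemma~\ref{lem:glue}(1), the result is a model of $\varphi$.

Repair it with at most $k$ operations. The $\psi$-types of $B$ in the repaired graph form a retyping $\kappa$. At least $N$ copies of $A_\kappa$ have no touched node outside $B$. By Lemma~\ref{lem:glue}(2) for $\psi$, the attachment $A_\kappa$ is neutral for $\kappa$, a contradiction.

(2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(1). Given a model $M$ of $\varphi$, take $(B,\beta)$ and $A$ from Lemma~\ref{lem:detach}, and let $\kappa$ be a safe retyping. By Lemma~\ref{lem:real}, some model $M'$ of $\psi$ of doubly exponential size realizes $(B,\kappa)$. We may assume that it shares only $B$ with $M$. As $A$ is neutral for $\kappa$, the graph $M'\cup A$ is a model of $\psi$.

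To obtain it from $M$, create the nodes of $M'\setminus B$, reset the labels and links within $M'$, and change at most $2DL$ other links. No nominal moves, and each set of labels or link costs $O(s)$ operations. The total is doubly exponential.
\end{proof}

The lower bounds are also proved in the appendix.

\begin{lemma}\label{lem:hard}
Over finite interpretations, with creation and with empty role boxes, bounded repairability is $\PiE$-hard. There are instances of size polynomial in $n$ whose least bound is $2^{2^n}-1$.
\end{lemma}

We can now prove Theorem~\ref{th:dec}.

\begin{proof}
By Lemmata \ref{lem:crit} and~\ref{lem:hard}, it remains to test condition (3) in $\PiE$. Choose universally a census $\nu$ of at most $L$ nodes in which every nominal occurs, and a run of the algorithm of Lemma~\ref{lem:real} on $\nu$. Accept if this run rejects.

Otherwise, choose existentially a joint census whose first marginal is $\nu$ and whose pairs of types agree on nominals. Choose also a run of the same algorithm, for $\psi$, on its second marginal. Accept iff this run accepts and the test of Lemma~\ref{lem:safe} finds the retyping safe.
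\end{proof}

Without counting, the restriction to finite interpretations can be lifted.

\begin{corollary}\label{cor:inf}
For chain-free specifications without number restrictions, bounded repairability with creation is the same over finite and over all interpretations. It is therefore decidable.
\end{corollary}

\begin{proof}
Assume bounded repairability over finite interpretations, and let $M$ be a possibly infinite model of $\varphi$. Let $B$ consist of its nodes with nominals, with types $\beta$. All local atoms have $n=1$, so $M$ has no tight edge. Only the nodes of $B$ have capped types. Erasing the labels and edges inside $B$ thus leaves a possibly infinite attachment $A$ that is neutral for $\beta$.

Two-variable first-order logic with equality has the finite model property \cite{mortimer}. With unary predicates for the subformulae and for the nodes of $B$, it expresses that a graph realizes $(B,\beta)$. So $(B,\beta)$ is a base, and it has a safe retyping $\kappa$. The same logic expresses that an attachment is neutral for $\beta$ and not for $\kappa$. No finite attachment has this property, so $A$ is neutral for $\kappa$.

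We conclude as in (3)$\Rightarrow$(1), since the proof of Lemma~\ref{lem:glue}(1) does not need $A$ to be finite. The converse is trivial.
\end{proof}

\section{Undecidability of the bounded repair problem}\label{sec:undec}

Parts (a)--(c) of the next theorem each drop one condition of Theorem~\ref{th:dec}. Part (a) covers the semantics of $\SR^\sigma$.

\begin{theorem}\label{th:undec}
Bounded repairability is undecidable in each of the following cases.
\begin{itemize}
\item[(a)] Without creation, for $\mathcal{ALC}$ and empty role boxes, over finite or over all interpretations.
\item[(b)] With creation, for $\mathcal{ALCI}$ with $\RB=\{\mathit{Tra}(W)\}$ and either $\RB'=\emptyset$ or $\RB'=\RB$, over finite or over all interpretations.
\item[(c)] With creation, for $\mathcal{ALCIF}$ with $U$ and empty role boxes, over all interpretations.
\end{itemize}
Moreover:
\begin{itemize}
\item[(d)] For every fixed $k\geq2$, $k$-repairability is undecidable for $\mathcal{ALC}$ and empty role boxes, in all four variants.
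\end{itemize}
\end{theorem}

By (d), no algorithm computes the least bound in the setting of Theorem~\ref{th:dec}.

We use deterministic two-counter machines, started in a state $q_0$ with both counters at $0$. There are two halting states, $q_+$ and $q_-$. Every other state $q$ has one instruction, on a counter $j\in\{1,2\}$. An \emph{increment} adds $1$ and moves to a state $q'$. A \emph{test} moves to $q'$ if the counter is $0$, and otherwise subtracts $1$ and moves to $q''$. These machines simulate Turing machines \cite{minsky}, so no decidable set contains all machines reaching $q_+$ and no machine reaching $q_-$.

The target will say that the interpretation fails to encode the next step of the machine, or that it encodes $q_+$. Two substitutions are enough to point at such a defect. On the other hand, a sufficiently redundant encoding prevents a bounded repair from faking one.

We use concept names $\mathbf{Z}$, $\mathbf{Q}_q$, $c_1$, $c_2$ and role names $W,S,R_0,R_1,R_2$. For $j\in\{1,2\}$, put $\bar\jmath=3-j$ and
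\begin{align*}
\mathit{Zero}&=\forall R_0.\mathbf{Z}, & \mathit{St}_q&=\forall R_0.\mathbf{Q}_q, \qquad \mathit{Pos}=\textstyle\bigsqcup_q \mathit{St}_q,\\
\ptr{j}C&=\forall R_j.\exists S.C, & \mathit{Next}_q&=\mathit{St}_q\sqcap\ptr{1}c_1\sqcap\ptr{2}c_2.
\end{align*}
A \textbf{rule} is one of the following pairs $C\rhd C'$ of concepts, with body $C$ and head $C'$.
\begin{description}
\item[1] $\mathit{Zero}\sqcap c_1\sqcap c_2\;\rhd\;\mathit{Next}_{q_0}$
\item[2] $\mathit{St}_q\sqcap c_j\sqcap\ptr{\bar\jmath}c_{\bar\jmath}\;\rhd\;\mathit{Next}_{q'}$, for each increment
\item[3] $\mathit{St}_q\sqcap\ptr{j}(\mathit{Zero}\sqcap c_j)\sqcap\ptr{\bar\jmath}c_{\bar\jmath}\;\rhd\;\mathit{Next}_{q'}$, for each test
\item[4] $\mathit{St}_q\sqcap\ptr{j}(\mathit{Pos}\sqcap\ptr{j}c_j)\sqcap\ptr{\bar\jmath}c_{\bar\jmath}\;\rhd\;\mathit{Next}_{q''}$, for each test
\item[5] $\mathit{St}_{q_+}\;\rhd\;\bot$
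\end{description}
Let $\Phi_0=\forall W.(\forall R_1.\forall S.\neg c_1\sqcap\forall R_2.\forall S.\neg c_2)$.

\begin{lemma}\label{lem:acc}
Suppose that the machine reaches $q_+$ and that $a$ satisfies $\Phi_0\sqcap\exists W.\mathit{Zero}$ in $\I$. Then there are elements $d_1,d_2$ and a rule $C\rhd C'$ such that $a$ satisfies $\exists W.C\sqcap\forall W.\neg C'$ after $[c_1:=c_1+d_1]$ and $[c_2:=c_2+d_2]$.
\end{lemma}

Suppose instead that the machine reaches $q_-$, through configurations numbered $1,\dots,\ell$. We define maps $\pi_0,\pi_1,\pi_2$ on the \textbf{cells} $0,\dots,\ell$. The map $\pi_0$ is the identity, and $\pi_j(0)=\pi_j(1)=0$ for $j=1,2$. If $1\leq g<\ell$ and configuration $g$ acts on counter $j$, then
\[
\pi_{\bar\jmath}(g+1)=\pi_{\bar\jmath}(g),\qquad
\pi_j(g+1)=\begin{cases}g&\text{for an increment,}\\ \pi_j(\pi_j(g))&\text{for a test.}\end{cases}
\]
By induction, counter $j$ in configuration $g$ equals the number of non-zero terms of the sequence $\pi_j(g),\pi_j^2(g),\dots$ In particular, it is $0$ iff $\pi_j(g)=0$.

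The finite interpretation $\I_k$ has the \textbf{main elements} $(g,u,v)$, where $g$ is a cell and $0\leq u,v\leq2k$. Its facts are as follows.
\begin{itemize}
\item $W$ relates all pairs, and $S$ relates all pairs with the same cell.
\item For $j=0,1,2$, the role $R_j$ relates $(g,u,v)$ to $(\pi_j(g),u,v')$ for all $v'$.
\item $\mathbf{Z}$ holds on cell $0$, and $\mathbf{Q}_q$ on the cells $g\geq1$ whose state is $q$.
\item $c_1$ and $c_2$ are empty.
\end{itemize}
Let $a$ be any main element. It satisfies $\Phi_0$.

\begin{lemma}\label{lem:rej}
Let $\I$ be $\I_k$, possibly extended by further elements and by facts of further symbols. Let $\J$ result from $\I$ by at most $k$ operations, creation included. Then $a$ satisfies $\exists W.\mathit{Zero}$ in $\J$. Moreover, for every rule $C\rhd C'$, if a main element satisfies $C$ in $\J$, then $a$ satisfies $\exists W.C'$ in $\J$.
\end{lemma}

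Both lemmata are proved in the appendix. We now derive Theorem~\ref{th:undec}.

\begin{proof}
In each case we define a concept $\mathit{Some}(C)$ and put
\[
\Psi_0=\forall W.\neg\mathit{Zero}\;\sqcup\bigsqcup_{C\rhd C'}\bigl(\mathit{Some}(C)\sqcap\forall W.\neg C'\bigr).
\]
The source concept $\Phi$ will imply $\Phi_0$. The target concept is $\Psi_0$, with an extra conjunct in case (c). We check two properties.
\begin{itemize}
\item[(i)] In a model of the source, after insertions into $c_1$ and $c_2$, the concept $\exists W.C$ implies $\mathit{Some}(C)$ at $a$, and all requirements of the target other than $\Psi_0$ hold.
\item[(ii)] $\I_k$ has an extension as in Lemma~\ref{lem:rej}, finite except in case (c), that is a model of the source. If at most $k$ operations turn it into a model of the target, then in that model $\mathit{Some}(C)$ holds at $a$ only if a main element satisfies $C$.
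\end{itemize}
If the machine reaches $q_+$, then (i) and Lemma~\ref{lem:acc} give $2$-repairability. If it reaches $q_-$, then (ii) and Lemma~\ref{lem:rej} refute $k$-repairability, for all $k$ in cases (a)--(c) and for the fixed $k$ in case (d). This proves undecidability.

\smallskip
(a) Take $\Phi=\Phi_0$ and $\mathit{Some}(C)=\exists W.C$. Property (i) is trivial. Property (ii) holds for $\I_k$ because, without creation, every element is main.

\smallskip
(b) Take $\Phi=\Phi_0$ and $\mathit{Some}(C)=\forall W^-.\exists W.C$. Property (i) follows from the transitivity of $W$. In $\I_k$, the role $W$ is transitive. After $k$ operations, $a$ has an untouched $W$-predecessor, whose $W$-successors are all main. This gives (ii).

\smallskip
(c) Take a new role $F$, and put $O=\forall F^-.\bot$ and
\[
\Theta=\forall U.\bigl(\exists F.\top\sqcap(<2\;F\;\top)\sqcap(<2\;F^-\;\top)\sqcap(\exists S.\top\Rightarrow O)\bigr).
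\]
Let $\Phi=\Phi_0\sqcap\forall W.O\sqcap\Theta$ and $\mathit{Some}(C)=\exists W.(O\sqcap C)$. The target is $\Psi_0\sqcap\Theta$. Property (i) is clear.

For (ii), attach a separate infinite outgoing $F$-path to each of the $r$ main elements. Let $\J\models\Theta$ result from at most $k$ operations. We use the classical observation that finitely many changes cannot alter the number of points missed by an injection. Let $Y$ consist of the created elements and of a finite non-empty initial segment of each path, chosen so that $Y$ contains all touched elements. In $\J$, exactly $r$ edges of $F$ leave $Y$ and none enters it. As $F^\J$ is a total injective function, exactly $|Y|-r$ elements of $Y$ have an $F$-predecessor. All elements outside $Y$ keep theirs, so $|O^\J|=r$. Every main element keeps an $S$-successor and so belongs to $O^\J$. Hence $O^\J$ is the set of main elements.

\smallskip
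(d) Let $O$ be a conjunction of $k$ new concept names. Take $\Phi=\Phi_0\sqcap\forall W.O$ and $\mathit{Some}(C)=\exists W.(O\sqcap C)$. Property (i) is clear. For (ii), let the new names hold everywhere in $\I_k$. Creating an element that satisfies $O$ would take $k+1$ operations.
\end{proof}

\section{Example}\label{sec:ex}

We apply Lemma~\ref{lem:crit} to a case where creation changes the answer. Guests sit at round tables, and the role $S$ leads from each guest to the next. Put
\begin{align*}
\mathit{Seat}&=\exists S.\top\sqcap\exists S^-.\top\sqcap(<2\;S\;\top)\sqcap(<2\;S^-\;\top),\\
\mathit{Alt}&=(\mathbf{Female}\Rightarrow\forall S.\neg\mathbf{Female})\sqcap(\neg\mathbf{Female}\Rightarrow\forall S.\mathbf{Female}).
\end{align*}
The source is $\forall U.(\mathit{Seat}\sqcap(\texttt{Alice}\sqcup\mathit{Alt}))$, the target is $\forall U.(\mathit{Seat}\sqcap\mathit{Alt})$, and the role boxes are empty. Without creation there is no bound. The source has models of odd size, while every finite model of the target has even size.

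Now allow creation, and let $(B,\beta)$ be any base. Every type in it omits $(\geq2\;P_S\;\top)$ and $(\geq2\;P_{S^-}\;\top)$, so every edge at a node of $B$ is tight there. A neutral attachment therefore has no edge to $B$. Its other nodes have no capped type, so they carry no nominal and satisfy $\mathit{Seat}\sqcap\mathit{Alt}$. They form tables that alternate without exception, and such an attachment is neutral for every retyping.

A retyping exists, since $B$ can be seated at one alternating table with at most one new guest. Hence every base has a safe retyping, and the source is boundedly repairable over finite interpretations. In this example one can also see the repair directly: when needed, seat a new guest after Alice.

\section{Conclusion}\label{sec:concl}

We have shown that one cannot decide whether boundedly many substitutions lead from one concept to another, even in $\mathcal{ALC}$. With node creation, over finite interpretations and with chain-free role boxes, the question reduces to the existence of safe retypings and is $\PiE$-complete.

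Two cases with creation and chain-free role boxes remain open. Over all interpretations, counting without inverse roles lies between Corollary~\ref{cor:inf} and Theorem~\ref{th:undec}(c). Over finite interpretations, our lower bound uses nominals, inverse roles and counting together, and the complexity may be smaller when one of them is absent.

\newpage
\section*{Appendix}

The first two proofs share some terminology. Let $M$ be a model of $\varphi$ with true typing $t$. The edges \textbf{essential at $x$} are those tight at $x$, together with $n$ chosen witnesses for each local atom $(\geq n\;P\;C)$ in $t(x)$. Each atom accounts for at most $N$ of them, so there are at most $D$. True atoms need only their witnesses, and false atoms count only tight edges. Hence:
\begin{itemize}
\item[(E)] The typing stays correct at $x$ if edges not essential at $x$ are deleted, if edges not tight at $x$ are added, or if an essential edge is replaced by an edge with the same link to a node of the same type.
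\end{itemize}

An edge is \textbf{double} if it is essential at both ends, and \textbf{single from $x$} if it is essential at $x$ only. The double edges form a graph of degree at most $D$. Colour the nodes greedily with $D^2+1$ colours, so that nodes at distance $1$ or $2$ in this graph have different colours. The \textbf{class} of a node is the pair of its type and its colour. There are exponentially many classes, and:
\begin{itemize}
\item[(C)] A double edge joins different classes, and a node has at most one double edge to each class.
\end{itemize}

\subsection*{Proof of Lemma~\ref{lem:detach}}

We use the Steinitz lemma \cite{gs}: for any norm on $\mathbb{R}^p$, finitely many vectors of norm at most $1$ with sum $0$ can be ordered so that all partial sums have norm at most $p$. Its use to shorten zero-sum families is known from integer programming \cite{ew}.

\medskip
\begin{proof}
\emph{Choice of the base.} For each type, put $D$ of its nodes into a set $B_0$, or all of them if there are fewer. Then $B_0$ has exponential size. It contains all nodes of capped type, and so all nodes with nominals.

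Order the classes linearly. A \emph{kind} is a triple $(\gamma,\lambda,\gamma')$ of two classes $\gamma<\gamma'$ and a non-empty link. The number $p$ of kinds is exponential. A double edge has this kind if its ends are $x\in\gamma$ and $y\in\gamma'$ with $\lambda(x,y)=\lambda$. We call $x$ its lower end and $y$ its upper end.

For a node $x$, define $v(x)\in\mathbb{Z}^p$ by counting, for each kind, the double edges with lower end $x$ minus those with upper end $x$. By (C), the entries are in $\{-1,0,1\}$. As $M$ is finite, $\sum_{x\in M}v(x)=0$.

Let $B\supseteq B_0$ be minimal under inclusion with $\sum_{x\in B}v(x)=0$. Order $B$ so that all partial sums have maximum norm at most $p$. The nodes of $B_0$ cut this sequence into at most $|B_0|+1$ stretches. Within a stretch no partial sum repeats, including the one at its start, since otherwise the nodes in between could be removed from $B$. So each stretch has fewer than $(2p+1)^p$ nodes. If $T$ is the number of types, we get
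\[
|B|\leq L:=(DT+1)(2p+1)^p .
\]
Let $\beta$ be the restriction of $t$ to $B$, and let $G=M\setminus B$.

\smallskip
\emph{Rewiring.} Call an edge \emph{crossing} if it joins $B$ and $G$. First delete every crossing edge that is single from its end in $B$.

We have $\sum_{x\in G}v(x)=0$, and the double edges inside $G$ cancel in this sum. So, for each kind, as many crossing double edges have their lower end in $G$ as have their upper end in $G$. Pair them off, and treat the pairs one after the other.

Consider a pair of kind $(\gamma,\lambda,\gamma')$, whose ends in $G$ are $x\in\gamma$ and $y\in\gamma'$. By (C), $x\neq y$, and no double edge joins them, because the double edge from $x$ to $\gamma'$ is the crossing one.

Suppose that $\{x,y\}$ is an edge that is single from $x$. As $y\notin B_0$, the set $B_0$ contains $D$ nodes of type $t(y)$. Since $x$ has at most $D-1$ other essential edges, one of these nodes $y'$ is not joined to $x$ by an edge essential at $x$. Set $\lambda(x,y'):=\lambda(x,y)$, and regard this edge as single from $x$, in place of $\{x,y\}$. It is not tight at $y'$, because the old edge was not tight at $y$. Proceed symmetrically if $\{x,y\}$ is single from $y$.

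In all cases, the pair $\{x,y\}$ is now essential at neither end. Delete the two crossing edges, set $\lambda(x,y):=\lambda$, and regard this edge as double.

Throughout, each node of $G$ keeps the links and neighbour types of its essential edges, and the neighbour classes of its double edges. So (C) is preserved on $G$. Moreover, an edge is tight at an end only if it is essential there. By (E), $t$ stays correct on $G$.

At the end, no crossing edge is essential at its end in $B$, so none is tight there. Erase the labels and edges inside $B$, and call the result $A$. The typing that $\beta$ induces on $A$ is $t$, so $A$ is neutral. Initially at most $D|B|$ crossing edges were essential at $B$, and we changed at most two pairs for each of them.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:real}}

We adapt the method of Pratt-Hartmann \cite{ph}, with the kings and the cyclic choice of witnesses of \cite{gkv}. Details are needed because the census has exponential size. We use two facts.
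\begin{itemize}
\item A non-negative integer combination of vectors from $\{-1,0,1\}^d$ is such a combination of at most $2d\log_2(4d)$ of these vectors \cite{es}.
\item A system of integer linear equations that is solvable over $\mathbb{N}$ has a solution whose binary length is polynomial in that of the system \cite{papa}.
\end{itemize}

\begin{proof}
A \emph{frame} consists of a set of classes, called \emph{large}, and of a typed graph whose nodes are called \emph{kings}. There are at most $3D$ times as many kings as there are classes in all. Each king carries the labels of its type, and all types in the frame agree on the global atoms.

A \emph{star} of a large class $\gamma$ consists of a possibly empty link to each king, and of at most $D$ \emph{ports} $(\lambda,\gamma')$, with $\lambda$ non-empty and $\gamma'$ large. Each port is marked double or single. We require the following.
\begin{itemize}
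\item There is no double port to $\gamma$, and at most one to each other class.
\item For each single port $(\lambda,\gamma')$, the triple formed by the type of $\gamma'$, the link $\lambda^-$ and the type of $\gamma$ is not tight.
\item The typing is correct at a node that has the type and labels of $\gamma$, the given links to the kings, and one further edge for each port.
\end{itemize}
Take one unknown for each star, to count the nodes that have it, and impose these conditions.
\begin{enumerate}
\item The nodes of $\gamma$ with a double port $(\lambda,\gamma')$ are as many as the nodes of $\gamma'$ with a double port $(\lambda^-,\gamma)$.
\item Every large class has at least $3D$ nodes.
\item The typing is correct at the kings and globally correct.
\item There are at least $\nu(\tau)$ nodes of each type $\tau$, kings included.
\end{enumerate}
These are exponentially many linear equations and inequalities. Their coefficients are in $\{-1,0,1\}$ and their constants are doubly exponential.

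A model as in the lemma gives a frame and a solution. The large classes are those with at least $3D$ nodes, and the remaining nodes are the kings. The star of a node records its links to the kings and its essential edges to the other nodes. It meets the requirements by (C) and (E).

Conversely, take a solution, create the nodes that it counts, and link them to the kings. By condition 1, the double ports can be matched to form edges. The first requirement on stars excludes loops and parallel edges.

Next, divide each large class into three parts, numbered $0,1,2$, of at least $D$ nodes each. A node in a part $i$ serves its single ports with distinct nodes from the parts $i+1 \bmod 3$ of the required classes, avoiding its neighbours along double edges. This is possible because it has at most $D$ ports. No node chooses itself, and no two nodes choose each other. An edge added in this way is not tight at the chosen node. The typing is thus correct everywhere and globally correct, and we have the required model.

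After adding slack unknowns, the two facts above give, for any solvable system, a solution with exponentially many non-zero values, each doubly exponential. Frames and stars have exponential size. So the algorithm can guess the frame, these stars and their values, and check all conditions in exponential time. The same solution gives the bound on the size of the model.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:safe}}

Attachments can be duplicated, so the linear conditions below are homogeneous and can be solved over the rationals. This idea is used for finite satisfiability in \cite{lst}.

\medskip
\begin{proof}
A \emph{joint type} $\theta=(\tau,\tau')$ consists of a $\varphi$-type $\tau$ that is not capped and a $\psi$-type $\tau'$ with the same labels. They must agree on the global atoms with $\beta$ and with $\kappa$ respectively.

A \emph{count} is a vector with one entry in $\{0,\dots,N\}$ for each local atom of $\varphi$ and one for each local atom of $\psi$. Counts are added with truncation at $N$. An edge with link $\lambda$ to a node with the pair of types $\theta'$ contributes a count $e(\lambda,\theta')$, with entry $1$ for the atoms that it witnesses and $0$ for the others. A count \emph{matches} $\theta$ if each atom $(\geq n\;P\;C)$ is in the corresponding component of $\theta$ exactly when its entry is at least $n$. There are exponentially many joint types and counts.

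A \emph{connection} for $\theta$ is a choice of links from a node of joint type $\theta$ to the nodes of $B$, such that no edge is tight at $B$ for $\beta$. It is \emph{bad} if $\tau'$ is capped or if some edge is tight at $B$ for $\kappa$. Its count is the sum of the contributions of its edges.

Any connection can be thinned to at most $D+1$ edges without changing its count or whether it is bad: keep at most $N$ edges for each atom and one edge for badness. So it suffices to retain $D+1$ nodes of $B$ for each value of $(\beta(b),\kappa(b))$, or all of them if there are fewer. Dynamic programming over the retained nodes then computes, in exponential time, the counts of the bad connections and of the other connections for each $\theta$.

Build a directed multigraph with a special vertex $*$ and a vertex $(\theta,u)$ for every joint type $\theta$ and count $u$. It has the following arcs:
\begin{itemize}
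\item an arc $*\to(\theta,u)$ if some connection for $\theta$ has count $u$; the arc is \emph{bad} if this connection can be chosen bad;
\item an arc $(\theta,u)\to(\theta,u+e(\lambda,\theta'))$ with tag $(\theta,\lambda,\theta')$, for every non-empty link $\lambda$ and joint type $\theta'$;
\item an arc $(\theta,u)\to*$ if $u$ matches $\theta$.
\end{itemize}
A \emph{tour} is a non-empty walk from $*$ to $*$ that does not visit $*$ in between. A finite multiset of tours is \emph{balanced} if it uses each tag $(\theta,\lambda,\theta')$ as often as the opposite tag $(\theta',\lambda^-,\theta)$. We claim that $\kappa$ is unsafe iff some balanced multiset uses a bad arc.

Take an attachment that is neutral for $\beta$ and not for $\kappa$. Each node of $G$ gives a tour, which follows first its connection to $B$ and then its edges inside $G$. These tours are balanced, and one of them starts with a bad arc.

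Conversely, take two copies of a balanced multiset that uses a bad arc, with one node for each tour. Match the occurrences of tags in the first copy bijectively with occurrences of the opposite tags in the second. This gives a bipartite multigraph, whose edges we number $1,\dots,r$. Replace each node $x$ by nodes $(x,i)$ with $i\in\mathbb{Z}/(r+1)$. Replace edge number $j$, from $x$ in the first copy to $y$ in the second, by the edges from $(x,i)$ to $(y,i+j)$, with the link given by its tag. There are no parallel edges now.

Give each node the labels of its joint type, and a connection for the first arc of its tour, chosen bad when possible. Both typings are correct at the new nodes, so they are the induced ones. The attachment is neutral for $\beta$ and not for $\kappa$. This proves the claim.

It remains to find the arcs used by balanced multisets. A \emph{flow} assigns non-negative rationals to the arcs, is conserved at each vertex, and gives opposite tags equal totals. Start with the set $Z$ of all arcs. Repeatedly remove an arc if it lies on no tour within $Z$, or if it is zero in all flows supported in $Z$. By linear programming, this takes time polynomial in the size of the multigraph.

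An arc used by a balanced multiset is never removed. When the process stops, summing and scaling flows gives an integer flow that is positive exactly on $Z$. Repeat each arc according to its value. If $Z\neq\emptyset$, the resulting multigraph is connected through $*$ and has equal in- and out-degrees, so it has an Euler circuit. Cutting this circuit at $*$ gives a balanced multiset that uses every arc of $Z$. Hence $\kappa$ is safe iff $Z$ contains no bad arc.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
Let $K\in\PiE$ and let $x$ be an input. For a suitable $n$, polynomial in $|x|$, a nondeterministic one-tape machine with $x$ built in can read the universal choices from a prefix of a word $w\in\{0,1\}^{2^n}$ and guess the existential ones, in fewer than $2^n-1$ steps. The usual encoding of runs by tilings then gives, in polynomial time, a set $T$ of tiles, horizontal and vertical compatibility relations, and sets $T_0,T_1,T_*\subseteq T$ with the following property. We have $x\in K$ iff, for every $w\in\{0,1\}^{2^n}$, the $2^n\times2^n$ square has a tiling with a tile of $T_{w_i}$ at each position $(i,0)$ and a tile of $T_*$ at $(0,0)$.

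We use a nominal $o$, roles $H,V,W$, concept names $\mathbf{P}$ and $\mathbf{Bit}$, one concept name for each tile, and $2n$ concept names that encode two coordinates in binary. The following statements are expressed by concepts $\forall U.C$ of polynomial size. The first is the torus construction of Tobies \cite{tobies}.
\begin{description}
\item[$\mathit{Grid}$.] The node $o$ is in $\mathbf{P}$, and a node of $\mathbf{P}$ has coordinates $(0,0)$ iff it is $o$. Each node of $\mathbf{P}$ has exactly one successor and one predecessor for each of $H$ and $V$, all in $\mathbf{P}$. On $\mathbf{P}$, the role $H$ increments the first coordinate modulo $2^n$ and preserves the second, and $V$ does the same with the coordinates exchanged.
\item[$\mathit{Copy}$.] Every $W$-successor of a node is in $\mathbf{P}$, and agrees with that node on the coordinates and on $\mathbf{Bit}$.
\item[$\mathit{Tile}$.] Each node of $\mathbf{P}$ has exactly one tile. Tiles are compatible along the $H$- and $V$-edges in $\mathbf{P}$ that do not wrap around. A node of $\mathbf{P}$ with second coordinate $0$ has its tile in $T_1$ if it satisfies $\mathbf{Bit}$, and in $T_0$ otherwise. The tile of $o$ is in $T_*$.
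\end{description}
Under $\mathit{Grid}$, a node of $\mathbf{P}$ with coordinates $(i,j)$ leads back to $o$ through $i$ $H$-predecessors and $j$ $V$-predecessors. Successors exist and are unique, so the coordinates are a bijection from $\mathbf{P}$ to the square.

Let $\Phi=\mathit{Grid}\sqcap\mathit{Copy}$ and $\Psi=\Phi\sqcap\mathit{Tile}$. If $x\in K$, every model of $\Phi$ is repaired by resetting the tiles on $\mathbf{P}$, with at most $4^n|T|$ operations.

If $x\notin K$, choose a word $w$ without a tiling, and any $k$. Take the torus with $w$ written by $\mathbf{Bit}$ on its bottom row. Give each of its nodes $2k+1$ private $W$-predecessors outside $\mathbf{P}$, labelled as $\mathit{Copy}$ requires. After $k$ operations, every node of the torus still has an untouched such predecessor. If $\Psi$ held, these nodes would therefore still be in $\mathbf{P}$, with their old coordinates and values of $\mathbf{Bit}$. Then $\mathit{Grid}$ and $\mathit{Tile}$ would give a tiling for $w$. So there is no bound.

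For the second claim, use an $n$-bit counter and let $\Phi$ state the following.
\begin{itemize}
\item The node $o$ is in $\mathbf{P}$, and a node of $\mathbf{P}$ has value $0$ iff it is $o$.
\item A node of $\mathbf{P}$ with value $i<2^n-1$ has exactly two $S$-successors, both in $\mathbf{P}$ and with value $i+1$.
\item A node of $\mathbf{P}$ with value $i>0$ has exactly one $S$-predecessor, which is in $\mathbf{P}$ and has value $i-1$.
\end{itemize}
A complete binary tree is a finite model. In every model, $\mathbf{P}$ has exactly $2^i$ nodes of value $i$, hence $2^{2^n}-1$ nodes in all. This number is the least bound for the target $\forall U.\neg\mathbf{P}$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:acc}}

\begin{proof}
For $j=1,2$, write $y\to_j d$ if every $R_j$-successor of $y$ has $d$ as an $S$-successor. This relation and the concepts $\mathit{Zero}$, $\mathit{St}_q$ and $\mathit{Pos}$ do not depend on $c_1$ and $c_2$. If $y\to_j d$ and $d$ satisfies $C$, then $y$ satisfies $\ptr{j}C$. Conversely, if a $W$-successor $y$ of $a$ satisfies $\ptr{j}c_j$ after the two insertions, then $y\to_j d_j$, because of $\Phi_0$.

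An element \emph{$j$-represents} $0$ if it satisfies $\mathit{Zero}$. An element $d$ $j$-represents $n+1$ if it satisfies $\mathit{Pos}$ and $d\to_j d'$ for some $d'$ that $j$-represents $n$. A $W$-successor $y$ of $a$ \emph{encodes} a configuration $(q,n_1,n_2)$ if it satisfies $\mathit{St}_q$ and, for $j=1,2$, we have $y\to_j e_j$ for some $e_j$ that $j$-represents $n_j$.

Suppose that the lemma fails. Then, for any $d_1$ and $d_2$ inserted into $\I$, if a $W$-successor of $a$ satisfies the body of a rule, some $W$-successor satisfies its head. We show that every configuration of the run is encoded.

Take for both $d_1$ and $d_2$ a $W$-successor of $a$ that satisfies $\mathit{Zero}$. Rule 1 gives an element encoding $(q_0,0,0)$.

Let $y$ encode a non-halting configuration $(q,n_1,n_2)$ through $e_1$ and $e_2$, and let $q$ act on counter $j$. Put $d_{\bar\jmath}=e_{\bar\jmath}$, and choose $d_j$ and a rule as follows.
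\begin{itemize}
\item For an increment, take rule 2 and $d_j=y$, which $j$-represents $n_j+1$.
\item For a test with $n_j=0$, take rule 3 and $d_j=e_j$.
\item For a test with $n_j>0$, take rule 4 and an element $d_j$ with $e_j\to_j d_j$ that $j$-represents $n_j-1$.
\end{itemize}
After the insertions, $y$ satisfies the body of the rule. A $W$-successor of $a$ that satisfies its head encodes the next configuration.

So some $W$-successor of $a$ satisfies $\mathit{St}_{q_+}$. Rule 5 then requires an element satisfying $\bot$, a contradiction.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:rej}}

\begin{proof}
All concepts are evaluated in $\J$. For $j=1,2$, let $K_j$ be the set of cells that contain a main element satisfying $c_j$.

Let $y$ be any main element, in cell $g$. At most $2k$ elements are touched. So, for each $j=0,1,2$, the element $y$ keeps an untouched $R_j$-successor in cell $\pi_j(g)$. That successor keeps its concept names, and its $S$-successors are exactly the main elements of its cell. Therefore:
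\begin{itemize}
\item if $y$ satisfies $\mathit{Zero}$, then $g=0$;
\item if $y$ satisfies $\mathit{St}_q$, then $g\geq1$ and configuration $g$ has state $q$;
\item if $y$ satisfies $\ptr{j}C$, then some main element of cell $\pi_j(g)$ satisfies $C$.
\end{itemize}

There is also a value $u$ such that no main element with second coordinate $u$ is touched. Put $y_g=(g,u,0)$. It is a $W$-successor of $a$, and it and all its $R_j$-successors are untouched. Hence $y_0$ satisfies $\mathit{Zero}$, which is the first claim. Likewise, $y_g$ satisfies $\mathit{Next}_q$ whenever configuration $g$ has state $q$, $\pi_1(g)\in K_1$ and $\pi_2(g)\in K_2$.

Now let a main element of cell $g$ satisfy the body of a rule. For rule 1, we get $g=0$ and $0\in K_1\cap K_2$, so $y_1$ satisfies the head. For rules 2--4, configuration $g$ has the non-halting state $q$, so $g<\ell$. Also $\pi_{\bar\jmath}(g+1)=\pi_{\bar\jmath}(g)\in K_{\bar\jmath}$. It remains to consider counter $j$.
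\begin{itemize}
\item For rule 2, the next state is $q'$ and $\pi_j(g+1)=g\in K_j$.
\item For rule 3, $\pi_j(g)=0$. So the counter is $0$, the next state is $q'$, and $\pi_j(g+1)=0\in K_j$.
\item For rule 4, $\pi_j(g)\neq0$. So the counter is positive, the next state is $q''$, and $\pi_j(g+1)=\pi_j(\pi_j(g))\in K_j$.
\end{itemize}
In each case $y_{g+1}$ satisfies the head. Finally, no main element satisfies the body of rule 5, since the run does not visit $q_+$.
\end{proof}

\end{document}
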